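\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,paralist,xspace,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Proof}{\noindent\textbf{Proof:~}}
\newcommand{\ProofOf}[1]{\noindent\textbf{Proof of #1:~}}
\newcommand{\QED}{\hfill\rule{4pt}{8pt}\par\medskip}
\newcommand{\para}[1]{\par\smallskip\noindent$\blacktriangleright$~\emph{#1}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\CWC}{\textrm{CWC}\xspace}
\newcommand{\CCW}{\textsf{cComb}\xspace}
\newcommand{\CW}{\textsf{cW}\xspace}
\newcommand{\CR}{\textsf{cR}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Non-Commutative Combining With the Cloud\\ in Symmetric Networks}}
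\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Computing with the Cloud model of Afek, Giladi and Patt-Shamir, $n$ processing nodes and some passive storage nodes form a known network with given link bandwidths. The central task is \emph{combining}: node $i$ holds an operand $S_i$, and the product $S_1\otimes\cdots\otimes S_n$ must be written to the cloud. For non-commutative operators, near-optimal algorithms in this model were known only for a ring of processors that share one cloud and hold their operands in ring order.

We treat every network with symmetric links, allowing any bandwidths, any number of clouds and any order of the operands. For every finite group $\Gamma$ we determine the time of combining up to a factor of $O(\log^2 n)$, with constants independent of $\Gamma$. The answer is a sum of two quickest-flow times. It depends on the group only through $|\Gamma|$ and the largest degree $b(\Gamma)$ of an irreducible character: in effect, $\Theta(\log b(\Gamma))$ bits of each operand must travel along the order, and the remaining bits may be combined anywhere. The lower bound holds for all algorithms, including those that use randomization or coding.

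We obtain the same ratio for matrix multiplication over finite fields, for function composition, and for every modular operator of constant grain size. For groups, matrices and functions, the ratio improves to $O(\log n)$ if the network also excludes a fixed minor.
\end{abstract}

\section{Introduction}

Many values that a distributed system has to aggregate come in a prescribed order. Updates to a file, transitions of a state machine and linear maps are all composed by operators that are associative but not commutative. Their order is set by the application, and it may have nothing to do with the places where the operands are stored. This paper asks what it costs to respect that order.

We work in the \emph{computing with the cloud} (\CWC) model of Afek, Giladi and Patt-Shamir~\cite{AGP}, and their opening example already shows the difficulty. Take a wheel: $n$ processing nodes form a ring with links of bandwidth $n$, and each has a link of bandwidth $\sqrt n$ to a cloud node. Let the operands have $\Theta(n)$ bits. If they lie around the ring in their own order, any associative operator can be handled in $\tilde O(n^{1/4})$ rounds~\cite{AGP}. Now put the odd-numbered operands on one half of the ring and the even-numbered ones on the other. Vector addition is unaffected. Matrix multiplication, as we show, now takes $\tilde\Theta(n^{1/2})$ rounds. Yet multiplication in a dihedral group, which is not commutative either, still takes $\tilde\Theta(n^{1/4})$ rounds. Every exponent between $1/4$ and $1/2$ occurs for some family of groups.

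So the cost of order depends quantitatively on both the network and the operator. We show that, in symmetric networks and for broad classes of operators, the two dependencies separate. The network contributes one function, defined by dynamic flows. The operator contributes, besides its operand size, one number at which that function is evaluated. For a group, this number is the logarithm of its largest character degree.

\subsection{Model Specification}

A \CWC network is a connected graph $G=(V,E,w)$ with $V=V_p\cup V_c$. The \emph{processing nodes} $V_p=\{1,\dots,n\}$, $n\ge2$, have unlimited local computation. The \emph{cloud nodes} $V_c$ only serve read and write requests, and no two of them are adjacent. Time proceeds in synchronous rounds, and link $e$ carries at most $w(e)$ bits per round, where $w(e)$ is a positive integer. The network is known to all nodes in advance.

Throughout the paper the network is \emph{symmetric}: $w(u,v)=w(v,u)$ for every link. We assume nothing else about it. In particular, the numbering of $V_p$ is arbitrary, and a processing node need not have a cloud link. Logarithms are to base $2$.

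\paragraph{Discussion.}
In~\cite{AGP}, file names and indices are not charged, but they may not be used to exceed the bandwidth. We make this precise as follows. Several requests may share a link in one round if their total payload fits, and addresses fixed before the execution are free. Everything input-dependent that crosses $e$ in a round, including lengths and addresses, must have an encoding of $\kappa w(e)$ bits, for a fixed integer constant $\kappa$. Our algorithms use only fixed addresses and exclusive writes. Our lower bounds hold even if the cloud nodes can compute.

\subsection{Problems Considered and Main Results}

An \emph{operator} is the multiplication of a finite monoid $M$ with $|M|\ge 2$. We write it as juxtaposition, denote its unit by $1$, and call $s=\lceil\log|M|\rceil$ the \emph{operand size}. In the task \CCW, each node $i$ holds $S_i\in M$, and $S_1S_2\cdots S_n$ must be stored in a given cloud node $v_c$. Let $\mathrm{OPT}$ be the least number of rounds in which some algorithm, possibly using shared randomness, solves \CCW with probability at least $2/3$ on every input.

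Our bounds use two parameters, defined formally in Sec.~\ref{sec:flows}.
\begin{compactitem}
\item The \emph{write time} $Z$ is the time that the slowest node needs to route $s$ bits to $v_c$ when it has the network to itself. In the topologies studied in~\cite{AGP}, it equals their $Z_{\max}$ up to a constant factor.
\item The \emph{order time} $Y(\beta)$ is the maximum, over all $k$ and all processing nodes $u_1<v_1<\dots<u_k<v_k$, of the time needed to route $k\beta$ bits from the set $\{u_j\}$ to the set $\{v_j\}$. Any source may serve any sink, so this is a single-commodity flow.
\end{compactitem}

\smallskip
For a finite group $\Gamma$, let $b(\Gamma)$ be the largest dimension of an irreducible complex representation. Thus $b(\Gamma)=1$ exactly for abelian groups, and $b(\Gamma)=2$ for non-abelian dihedral groups. Following~\cite{AGP}, an operator is \emph{modular with grain size at most $g$} if $M=M_1\times\dots\times M_m$ with $2\le|M_j|\le2^g$. A monoid is \emph{tame} if
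\begin{equation}\label{eq:tame}
e\,(p\,y\,x\,q)\,e=e\qquad\text{whenever } e=p\,x\,y\,q \text{ satisfies } e^2=e .
\end{equation}
Commutative monoids are tame, and so is ``the last write wins.'' Non-abelian groups and $2\times2$ Boolean matrices are not.

\begin{theorem}\label{thm:main}
Let $G$ be a symmetric \CWC network, and let the operator and the number $\beta$ be as in one of the following cases.
\begin{compactenum}[(i)]
\item Multiplication in a finite group $\Gamma$, with $\beta=\log b(\Gamma)$.
\item Multiplication of $d\times d$ matrices over a finite field, $d\ge2$, or composition of maps from a finite set of at least three points to itself, with $\beta=s$.
\item A modular operator with grain size at most $g$, with $\beta$ the number of factors $M_j$ that are not tame.
\end{compactenum}
Then $\mathrm{OPT}=\Omega(Z+Y(\beta))$, and a deterministic algorithm solves \CCW in
\[
O\bigl((Z+Y(\beta))\log^2n\bigr)
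\]
rounds. The constants are absolute, except that the upper bound in (iii) depends on $g$. In cases (i) and (ii), if $G$ excludes a fixed minor, the upper bound improves to $O((Z+Y(\beta))\log n)$, with a constant depending on the minor.
\end{theorem}

Given $s$ and $\beta$ (and for fixed $g$), the communication schedules can be computed in expected time polynomial in $s$ and the size of $G$. As in~\cite{AGP}, local computation with operands is not charged. The improved ratio applies, for example, to every planar local network with a constant number of clouds.

Among the open problems of~\cite{AGP} are the approximation of combining in general directed capacitated networks, and the use of several clouds. Theorem~\ref{thm:main} answers both for symmetric links and the operators listed. It does not cover asymmetric links. For an arbitrary operator in a symmetric network we prove the upper bound with $\beta=s$. Hence no operator is harder than matrix multiplication of comparable operand size by more than a factor of $O(\log^2n)$.

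\paragraph{Overview of techniques.}
We build two primitives. The first takes disjoint pairs of nodes that follow one another in the order, and lets a constant fraction of the pairs pass $\beta$ bits in $O(Y(\beta)\log n)$ rounds. This suffices to contract the list of operands in $O(\log n)$ phases. The second ignores the order. It lets half of any set of nodes scatter their bits among the other half in $O(Z)$ rounds.

For a group, we apply the first primitive only to the cosets of a large abelian normal subgroup. Once each node knows the coset of its prefix, it can replace its operand by an element of that subgroup, and the second primitive finishes the job. The lower bound reduces \CCW to a two-party interleaved product, which we analyze through a single largest representation. The two bounds meet because every finite group has an abelian normal subgroup of index $b(\Gamma)^{O(1)}$. For modular operators, a failure of~\eqref{eq:tame} gives a reduction from set disjointness, while a product in a tame monoid can be recovered from a constant number of commutative queries.

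\paragraph{Paper organization.}
Sec.~\ref{sec:prim} develops the two primitives. Sec.~\ref{sec:gen} gives upper and lower bounds for arbitrary operators. Groups are treated in Sec.~\ref{sec:groups} and modular operators in Sec.~\ref{sec:mod}. Sec.~\ref{sec:app} contains applications, including case (ii) of Theorem~\ref{thm:main}, and Sec.~\ref{sec:conc} lists open problems.

\subsection{Related Work}

Afek et al.~\cite{AGP} give an $O(\log^2n)$-approximation for commutative combining in symmetric networks with one cloud whose local links have bandwidth at least $s$. For arbitrary operators they give an $O(\log n)$-approximation on a wheel with operands in ring order. Their algorithm for general graphs has no such guarantee.

Chattopadhyay, Langberg, Li and Rudra~\cite{CLLR} determine the round complexity of functions such as set disjointness and element distinctness on every undirected graph, up to polylogarithmic factors. Our Lemma~\ref{lem:sim} is their two-party simulation, stated for capacities and sets of terminals. Haeupler, Wajc and Zuzic~\cite{HWZ} bound the advantage of coding for the completion time of multiple unicasts. Our Lemma~\ref{lem:route} follows their duality method; it loses one logarithm rather than two because we need only a constant fraction of the pairs. Lemma~\ref{lem:half} is a time-expanded form of a halving step of Chuzhoy, Parter and Tan~\cite{CPT}, which Emdin, Guerraoui and Paramonov~\cite{EGP} recently used for broadcast. Ordered products were studied by Langberg et al.~\cite{LLMR}, for a chain of matrices applied to a vector along a line. Yang~\cite{Yang} finds bandwidth-optimal merge-and-copy schedules for prefix sums when latency is ignored.

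In the two-party setting, Tesson and Th\'erien~\cite{TT} classified every \emph{fixed} finite monoid by the communication complexity of its interleaved product. The two-party form of the dichotomy in Sec.~\ref{sec:mod} is theirs; we give direct proofs in the form needed for networks. For growing groups, Gowers and Viola~\cite{GV}, Shalev~\cite{Shalev}, and Derksen and Viola~\cite{DV} prove mixing results that make it hard even to distinguish two given values of the product. These apply to groups whose \emph{smallest} non-trivial representation is large. Our Lemma~\ref{lem:rep} adapts the calculation of~\cite{DV} to the task of computing the product, where the \emph{largest} representation can be used. The link between $b(\Gamma)$ and abelian subgroups of arbitrary finite groups is due to Gluck~\cite{Gluck}, and we use the bound of~\cite{CHMN}. That link has appeared before in one-way communication complexity, for subgroup membership~\cite{ALRT}.

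\section{Communication Primitives in Symmetric Networks}\label{sec:prim}

In this section we define the flow parameters and construct the two primitives.

\subsection{Dynamic Flows}\label{sec:flows}

The time-expanded graph $G^T$~\cite{FF} has the vertices $(v,t)$ for $v\in V$ and $0\le t\le T$. For $1\le t\le T$, it has an arc $(u,t-1)\to(v,t)$ of capacity $w(u,v)$ for each link $(u,v)$, and an arc $(v,t-1)\to(v,t)$ of infinite capacity for each node $v$. For disjoint non-empty sets $A,B\subseteq V$, let $F_T(A,B)$ be the value of a maximum flow from $A\times\{0\}$ to $B\times\{T\}$, and let
\[
\tau(A,B,x)=\min\{T\ge0\mid F_T(A,B)\ge x\}.
\]

\begin{definition}
An \textbf{alternating sequence} of $k\ge1$ pairs consists of processing nodes $u_1<v_1<\dots<u_k<v_k$. The \textbf{write time} and, for real $\beta\ge0$, the \textbf{order time} are
\[
Z=\max_{i\in V_p}\tau(\{i\},\{v_c\},s),\qquad
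Y(\beta)=\max\,\tau(\{u_1,\dots,u_k\},\{v_1,\dots,v_k\},k\beta),
\]
where the second maximum is over all alternating sequences.
\end{definition}

Repeating a flow $j$ times shows that $F_{jT}\ge jF_T$. Thus $Y$ is non-decreasing, $Y(0)=0$, and $Y(j\beta)\le jY(\beta)$ for every positive integer $j$. We use this freely to move constants out of $Y$.

A \emph{routing schedule} is a fixed sequence of steps in which bits are stored and forwarded, at most $w(e)$ of them over each link $e$ in each step. A step takes $O(1)$ \CWC rounds: a bit that passes through a cloud is written to a fresh location, and the next node on its route reads it in a later step. By symmetry, every routing schedule can also be run backwards. In particular, any one node can write an operand to $v_c$ or read one from it in $O(Z)$ rounds. These are the operations \CW and \CR of~\cite{AGP}.

We need two known tools. The first combines the path selection of Srinivasan and Teo with the scheduling of Leighton, Maggs, Rao and Richa, after each link is split into parallel unit links (see also~\cite[Prop.~2.1]{HWZ}).

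\begin{theorem}[\cite{ST,LMR,LMRi}]\label{thm:ST}
Suppose that each of a set of one-bit packets has a fractional unit flow from its source to its destination on simple paths of at most $L$ hops, and that the total flow on each link $e$ is at most $Lw(e)$. Then a routing schedule of $O(L)$ steps delivers all packets, and it can be found in expected polynomial time.
\end{theorem}

\begin{theorem}[\cite{Bartal,KPR,AGGNT}]\label{thm:pad}
There is a positive integer $\varphi=O(\log n)$ with the following property. For any positive lengths on the undirected links of $G$ and any $\Delta>0$, there is a random partition of $V_p$ such that, in the shortest-path metric of $G$:
\begin{compactenum}[(a)]
\item any two nodes of the same part are at distance at most $\Delta$;
\item each $i\in V_p$ is \emph{padded} with probability at least $3/4$, meaning that its part contains all processing nodes within distance $\Delta/\varphi$ of $i$.
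\end{compactenum}
If $G$ excludes a fixed minor, one can take $\varphi=O(1)$.
\end{theorem}

We fix such a $\varphi$ for the rest of the paper.

\subsection{Routing Along the Order}

The definition of $Y$ lets a bit from $u_j$ end at any of the nodes $v_1,\dots,v_k$. An algorithm needs it to reach $v_j$. The next lemma closes this gap for a constant fraction of the pairs.

\begin{lemma}\label{lem:route}
For every integer $\beta\ge1$ and every alternating sequence of $k$ pairs, there are a set $J$ of at least $k/8$ indices and a routing schedule of $O(\varphi Y(\beta))$ steps that sends $\beta$ bits from $u_j$ to $v_j$ for all $j\in J$.
\end{lemma}

\Proof
Write $Y=Y(\beta)\ge1$ and $L=32\varphi Y$, and regard the links as undirected. Let $\mathcal P_j$ be the set of simple $u_j$--$v_j$ paths of at most $L$ hops. Consider the linear program that maximizes $\sum_P f(P)$ over $f\ge0$, subject to
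\[
\sum_{P\in\mathcal P_j}f(P)\le\beta\quad\text{for all }j,\qquad
\sum_{P\ni e}f(P)\le Lw(e)\quad\text{for all }e .
\]
We claim that its value is at least $k\beta/4$. Otherwise, by duality, there are $z_j,\ell_e\ge0$ with $z_j+\ell(P)\ge1$ for all $P\in\mathcal P_j$, and with
\begin{equation}\label{eq:dual}
\beta\sum_jz_j+L\sum_ew(e)\ell_e<k\beta/4 .
\end{equation}
Then more than $k/2$ indices satisfy $z_j<1/2$. Give each link $e$ the length $\ell_e+1/L$. For each such index, $u_j$ and $v_j$ are at distance more than $1/2$, because a path in $\mathcal P_j$ has $\ell(P)>1/2$ and any other simple path has more than $L$ hops.

Apply Theorem~\ref{thm:pad} with $\Delta=1/2$, and color each part red or blue, independently and uniformly. Call $j$ \emph{good} if $u_j$ is red, $v_j$ is blue, and both are padded. If $z_j<1/2$, the two nodes always lie in different parts, so $j$ is good with probability at least $\frac12\cdot\frac14$. Fix an outcome with $k'\ge k/16$ good indices. Let $A$ and $B$ be the sets of their nodes $u_j$ and $v_j$, respectively. Each node of $A$ is padded and shares its part with no node of $B$. So the distance from $A$ to $B$ exceeds $1/(2\varphi)$.

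The good pairs form an alternating sequence, and hence $F_Y(A,B)\ge k'\beta$. Decompose such a flow into paths and project them to $G$. This gives walks from $A$ to $B$ of at most $Y$ hops, which put a total load of at most $2Yw(e)$ on each undirected link $e$. Each walk has $\ell$-length at least $\frac1{2\varphi}-\frac YL\ge\frac1{4\varphi}$. Therefore
\[
L\sum_ew(e)\ell_e=16\varphi\sum_e2Yw(e)\ell_e\ge16\varphi\cdot\frac{k'\beta}{4\varphi}\ge\frac{k\beta}4 ,
\]
contradicting~\eqref{eq:dual}. This proves the claim.

Take an optimal solution, and let $J$ consist of the pairs that receive flow at least $\beta/8$. Since $k\beta/4\le|J|\beta+k\beta/8$, we have $|J|\ge k/8$. Scale the flow of each pair in $J$ to exactly $\beta$, and drop the other pairs. The load on $e$ is now at most $8Lw(e)$, and Theorem~\ref{thm:ST}, applied with $8L$, gives the schedule.
\QED

\para{Remark.} The schedule can be found without knowing $Y$ or $\varphi$. The linear program has a polynomial-size formulation by flows indexed by hop count, and we double $L$ until its value reaches $k\beta/4$.

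\subsection{Routing Without the Order}

A \emph{channel} of a routing schedule is the route of one bit, from a fixed sender to a fixed receiver.

\begin{lemma}\label{lem:half}
For every $K\subseteq V_p$ with $|K|\ge2$, there are a set $K'\subsetneq K$ with $|K'|\ge\lfloor|K|/2\rfloor$ and a routing schedule of $4Z$ steps in which each node of $K'$ has $s$ channels to nodes of $K\setminus K'$. Different channels of one node may have different receivers.
\end{lemma}

\Proof
For each $v\in K$, take an integral flow of value $s$ from $(v,0)$ to $(v_c,Z)$ in $G^Z$. Decompose it into $s$ paths, and start a token \emph{owned by} $v$ on each path. Advance all tokens layer by layer. At each vertex of $G^Z$, as long as two tokens with different owners are present, pair them and stop both.

The tokens that leave a vertex all have the same owner. So the joint movement respects every capacity. At the end, the unpaired tokens are all at $(v_c,Z)$ and belong to a single node $v^*$. If there are none, choose $v^*\in K$ arbitrarily.

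The pairs define a loopless multigraph on $K$ in which every node other than $v^*$ has degree $s$. By local search, split $K$ into $K_1$ and $K_2$ so that at least half of the edges at each node cross the split. Let $K'$ be the larger of $K_1\setminus\{v^*\}$ and $K_2\setminus\{v^*\}$. Then $|K'|\ge\lfloor|K|/2\rfloor$.

Consider a crossing edge between $v\in K'$ and $v'$, whose two tokens were paired at $(x,t)$. A bit follows the token of $v$ to $x$, waits there until time $2Z-t$, and then follows the token of $v'$ backwards. Steps $1,\dots,Z$ use only moves that tokens made, and steps $Z+1,\dots,2Z$ use only reversals of such moves, each at most once. So all these bits can travel together. Every node of $K'$ obtains at least $s/2$ channels, and we run the schedule twice.
\QED

Start with $K=V_p$ and repeatedly replace $K$ by $K\setminus K'$. After at most $\lceil\log n\rceil$ \emph{halving phases} a single node remains.

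\begin{corollary}\label{cor:comm}
\begin{compactenum}[(a)]
\item Suppose that each processing node holds an element of an abelian group $N$ with $|N|\le2^s$. Then one processing node can learn their product in $O(Z\log n)$ rounds.
\item Suppose that each processing node holds $m\le s$ words of $O(\log n)$ bits, and that each of the $m$ coordinates has a commutative and associative operator on such words. Then all processing nodes can learn the $m$ combined words in $O(Z\log^2n)$ rounds.
\end{compactenum}
\end{corollary}

\Proof
(a) Write $N$ additively, as a direct sum of cyclic groups of orders $m_t\ge2$. From the $t$-th summand take the multiples $2^j$ of a generator, for $0\le j<\lceil\log m_t\rceil$. This gives at most $2\log|N|\le2s$ elements, and every element of $N$ is the sum of a subset of them. In a halving phase, each node of $K'$ writes its current value as such a sum, and sends the indicator bits of the subset in two runs of the schedule. A node that receives a $1$ adds the corresponding element to its own value. The sum of the values over the remaining nodes does not change.

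(b) Each node of $K'$ sends its $j$-th word over its $j$-th channel, using $O(\log n)$ runs of the schedule. The receiver merges it into its own $j$-th word. The last node thus learns all results. Then run the phases in reverse, returning the $j$-th result over each $j$-th channel.
\QED

\section{Combining Arbitrary Operators}\label{sec:gen}

The results of this section hold for every finite monoid.

\subsection{Computing Ordered Products}

\begin{theorem}\label{thm:gen}
In a symmetric network, for any operator of operand size $s$, Alg.~\ref{alg:prefix} lets every node $i$ learn $S_1\cdots S_{i-1}$ in $O(\varphi Y(s)\log n)$ rounds. Consequently, \CCW can be solved in $O(Z+\varphi Y(s)\log n)$ rounds.
\end{theorem}

The algorithm is the usual two-sweep prefix computation~\cite{LF}, with Lemma~\ref{lem:route} deciding the shape of the computation tree.

\begin{algorithm}[ht]
\caption{Prefix products}\label{alg:prefix}
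\begin{algorithmic}[1]\small
\STATE all processing nodes are active, and node $i$ sets $X_i:=S_i$
\WHILE{at least two nodes are active}
\STATE list the active nodes as $u_1<v_1<u_2<v_2<\cdots$, leaving out the last if their number is odd
\STATE apply Lemma~\ref{lem:route} with $\beta=s$ to obtain $J$ and a schedule
\STATE for all $j\in J$: $u_j$ sends $X_{u_j}$ to $v_j$ and becomes inactive; $v_j$ sets $X_{v_j}:=X_{u_j}X_{v_j}$
\ENDWHILE
\STATE node $n$ sets $D_n:=1$
\FOR{each iteration of the loop above, from last to first}
\STATE for all $j\in J$: $v_j$ sends $D_{v_j}$ to $u_j$ by the reversed schedule
\STATE $u_j$ sets $D_{u_j}$ to the value received; $v_j$ sets $D_{v_j}:=D_{v_j}X_{u_j}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\Proof
The \emph{block} of an active node $v$ consists of the indices after the preceding active node, up to and including $v$. In the first loop, $X_v$ is always the product of the block of $v$, and node $n$ stays active. In the second loop the merges are undone, and $D_v$ is always the product of all operands before the block of $v$. At the end all blocks are singletons, so $D_i=S_1\cdots S_{i-1}$.

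With $m\ge2$ active nodes there are at least $m/3$ pairs, so at least $m/24$ nodes become inactive. Hence each loop has $O(\log n)$ iterations of $O(\varphi Y(s))$ rounds. For \CCW, node $n$ writes $D_nS_n$ by \CW.
\QED

\subsection{A Lower Bound From Interleaved Products}

\begin{definition}
Alice holds $x_1,\dots,x_k\in M$ and Bob holds $y_1,\dots,y_k\in M$. Let $C_k(M)$ be the least worst-case number of bits exchanged by a protocol with shared randomness in which one player, chosen in advance, outputs $x_1y_1\cdots x_ky_k$ with probability at least $2/3$ on every input. The output itself is not charged.
\end{definition}

We record a counting fact. Once the coins are fixed, a player with no input has at most $2^c$ possible outputs after a $c$-bit protocol. So conveying one of $R\ge2$ values with probability $2/3$ takes at least $\log R-\log\frac32\ge\frac25\log R$ bits. Set all operands to $1$ except for one held by the player who does not output. Since $s\le2\log|M|$, we get
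\begin{equation}\label{eq:count}
C_k(M)\ge s/5,\qquad\text{and in particular}\qquad C_k(M)\ge1 .
\end{equation}

\begin{theorem}\label{thm:lb}
In a symmetric network, $\mathrm{OPT}=\Omega(Z)$ for every operator. If $C_k(M)\ge k\beta$ for all $k\ge1$, then also $\mathrm{OPT}=\Omega(Y(\beta))$.
\end{theorem}

The proof uses the simulation of~\cite{CLLR}, in the following form.

\begin{lemma}\label{lem:sim}
Let $A,B\subseteq V$ be disjoint and non-empty. Suppose that Alice knows the inputs in $A$, Bob knows those in $B$, and both know all other inputs. They can simulate any $T$-round algorithm with at most $2\kappa F_{2T}(A,B)$ bits, so that the final state of each node is known to a player determined in advance. For the nodes of $B$, that player is Bob.
\end{lemma}

\Proof
Take a minimum cut between $A\times\{0\}$ and $B\times\{2T\}$ in $G^{2T}$. No infinite arc leaves its source side. So there is a function $h:V\to\{0,\dots,2T+1\}$ such that $(v,t)$ is on the source side exactly when $t\ge h(v)$. We have $h=0$ on $A$, $h=2T+1$ on $B$, and
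\[
F_{2T}(A,B)=\sum_{(u,v)\in E}w(u,v)\cdot\bigl|\{t\in\mathbb Z\mid h(u)<t<h(v)\}\bigr| .
\]
The players share the coins of the algorithm and maintain the following invariant for $0\le t\le T$. After round $t$, Alice knows the state of every node with $h\le2T-t$, and Bob knows the state of every node with $h\ge t+1$. This holds for $t=0$.

In round $t$, Bob lacks a message that he needs on a link $(u,v)$ only if $h(u)<t<h(v)$. Alice knows the previous state of such a node $u$, and sends him the message in $\kappa w(u,v)$ bits. Over all rounds this costs at most $\kappa F_{2T}(A,B)$ bits. Alice lacks a message that she needs on $(u,v)$ only if $h(v)<2T+1-t<h(u)$. Then $h(u)>t$, so Bob can supply it. Since $w(u,v)=w(v,u)$, this also costs at most $\kappa F_{2T}(A,B)$ bits.

After round $T$, Alice knows the nodes with $h\le T$ and Bob knows the others.
\QED

\ProofOf{Theorem~\ref{thm:lb}}
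Let $T=\mathrm{OPT}$. Give a node $i$ an arbitrary operand and all other nodes the unit. With $A=\{i\}$ and $B=\{v_c\}$, Lemma~\ref{lem:sim} conveys this operand to Bob. Hence $2\kappa F_{2T}(A,B)\ge s/5$, and so $F_{20\kappa T}(A,B)\ge s$. As $i$ was arbitrary, $Z\le20\kappa T$.

Next take any alternating sequence. Give $x_j$ to $u_j$, $y_j$ to $v_j$, and the unit to all other nodes. Let $A=\{u_j\}$ and $B=\{v_j\}$. The player who knows the final state of $v_c$ learns the interleaved product. Hence $2\kappa F_{2T}(A,B)\ge k\beta$, and so $F_{4\kappa T}(A,B)\ge k\beta$. Thus $Y(\beta)\le4\kappa T$.
\QED

\section{Combining in Finite Groups}\label{sec:groups}

In this section $M=\Gamma$ is a group, and we prove case (i) of Theorem~\ref{thm:main}.

\subsection{Reduction to an Abelian Subgroup}

\begin{theorem}\label{thm:group-ub}
In a symmetric network, Alg.~\ref{alg:group} solves \CCW for any finite group $\Gamma$ in $O\bigl((Z+\varphi Y(\log b(\Gamma)))\log n\bigr)$ rounds.
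\end{theorem}

We use two results from group theory. The first relies on the classification of finite simple groups.

\begin{theorem}[{\cite[Theorems 4 and 8]{CHMN}}]\label{thm:CHMN}
Every finite group $\Gamma$ has an abelian subgroup of index at most $b(\Gamma)^8$.
\end{theorem}

\begin{theorem}[{\cite{CD}; \cite[Theorem 1.41]{Isaacs}}]\label{thm:CD}
A finite group with an abelian subgroup of index $r$ has an abelian normal subgroup of index at most $r^2$.
\end{theorem}

Accordingly, fix an abelian normal subgroup $N$ of index at most $b(\Gamma)^{16}$. Also fix a map $\sigma:\Gamma/N\to\Gamma$ that picks a representative of each coset, with $\sigma(N)=1$. Let $Q_i=S_1\cdots S_iN$ be the coset of the $i$-th prefix, with $Q_0=N$.

\begin{algorithm}[ht]
\caption{\CCW in a group}\label{alg:group}
\begin{algorithmic}[1]\small
\STATE if $N\ne\Gamma$, run Alg.~\ref{alg:prefix} in $\Gamma/N$, so that each node $i$ knows $Q_{i-1}$ and $Q_i$\label{st:1}
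\STATE each node $i$ computes $a_i:=\sigma(Q_{i-1})\,S_i\,\sigma(Q_i)^{-1}$
\STATE compute $a:=a_1\cdots a_n$ at one node, by Corollary~\ref{cor:comm}(a)\label{st:3}
\STATE pass $a$ to node $n$ by one \CW and one \CR
\STATE node $n$ writes $a\,\sigma(Q_n)$ to $v_c$
\end{algorithmic}
\end{algorithm}

\ProofOf{Theorem~\ref{thm:group-ub}}
The image of $a_i$ in $\Gamma/N$ is $Q_{i-1}(S_iN)Q_i^{-1}$, which is trivial. So all $a_i$ lie in the abelian group $N$, and Step~\ref{st:3} is valid. The product telescopes to $a=S_1\cdots S_n\,\sigma(Q_n)^{-1}$, so the output is correct.

If $\Gamma$ is abelian, then $N=\Gamma$ and Step~\ref{st:1} is skipped. Otherwise $b(\Gamma)\ge2$, and the operand size of $\Gamma/N$ is at most $17\log b(\Gamma)$. By Theorem~\ref{thm:gen}, Step~\ref{st:1} then takes $O(\varphi Y(\log b(\Gamma))\log n)$ rounds. The other steps take $O(Z\log n)$ rounds.
\QED

\subsection{A Lower Bound From the Largest Representation}

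\begin{theorem}\label{thm:group-lb}
In a symmetric network, \CCW for any finite group $\Gamma$ requires $\Omega(Z+Y(\log b(\Gamma)))$ rounds.
\end{theorem}

This follows from Theorem~\ref{thm:lb} and the next lemma.

\begin{lemma}\label{lem:rep}
$C_k(\Gamma)\ge\frac13\,k\log b(\Gamma)$ for all $k\ge1$.
\end{lemma}

\Proof
Let $\rho$ be an irreducible unitary representation of dimension $d=b(\Gamma)$, and let $c=C_k(\Gamma)$. Let $x,y\in\Gamma^k$ be uniform and independent, and put $\pi=x_1y_1\cdots x_ky_k$. Inverting the product exchanges the roles of the players, so we may assume that Bob gives the output $o$. Fix the coins so that $o=\pi$ with probability at least $2/3$. The quantity $\tr(\rho(\pi)\rho(o)^*)$ equals $d$ when $o=\pi$, and always has absolute value at most $d$. Hence
\begin{equation}\label{eq:corr}
\bigl|\Ex\,\tr(\rho(\pi)\rho(o)^*)\bigr|\ge d/3 .
\end{equation}

For $I=(i_1,\dots,i_{2k})\in[d]^{2k}$, define a function on $\Gamma^k$ by
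\[
\psi_I(g_1,\dots,g_k)=d^{k/2}\prod_{j=1}^k\rho(g_j)_{i_{2j-1},i_{2j}} .
\]
By Schur's orthogonality relations, these functions are orthonormal under the uniform measure $\mu$. Expanding the matrix product gives
\[
\rho(\pi)_{pq}=d^{-k}\sum_{I\in[d]^{2k-1}}\psi_{(p,I)}(x)\,\psi_{(I,q)}(y).
\]
The transcripts partition the inputs into at most $2^c$ rectangles. On one rectangle $U\times W$, the output $o$ depends only on $y$. So this rectangle contributes to the expectation in~\eqref{eq:corr} the amount
\[
d^{-k}\sum_{p,q,I}
\Ex_x\bigl[\mathbf 1_U\,\psi_{(p,I)}\bigr]\cdot
\Ex_y\bigl[\mathbf 1_W\,\overline{\rho(o)_{pq}}\,\psi_{(I,q)}\bigr].
\]
Apply Bessel's inequality to the first factors for each fixed $q$, and to the second factors for each fixed pair $(p,q)$:
\begin{align*}
\sum_{p,q,I}\bigl|\Ex_x[\mathbf 1_U\,\psi_{(p,I)}]\bigr|^2&\le d\,\mu(U),\\
\sum_{p,q,I}\bigl|\Ex_y[\mathbf 1_W\,\overline{\rho(o)_{pq}}\,\psi_{(I,q)}]\bigr|^2&\le\sum_{p,q}\Ex_y\bigl[\mathbf 1_W\,|\rho(o)_{pq}|^2\bigr]=d\,\mu(W).
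\end{align*}
By Cauchy--Schwarz, the contribution has absolute value at most $d^{1-k}\sqrt{\mu(U)\mu(W)}$. The measures of the rectangles sum to $1$, so their square roots sum to at most $2^{c/2}$. With~\eqref{eq:corr} we obtain $d/3\le d^{1-k}2^{c/2}$, that is, $2k\log d\le c+2\log3$. Since $c\ge1$ by~\eqref{eq:count}, the right-hand side is at most $6c$.
\QED

\para{Remark.} We have also determined the two-party complexity, with absolute constants:
\[
C_k(\Gamma)=\Theta\bigl(\log|\Gamma|+k\log b(\Gamma)\bigr).
\]
The lower bound is~\eqref{eq:count} together with Lemma~\ref{lem:rep}. For the upper bound, the players exchange the cosets of their operands, and Alice sends the product of her elements $a_i$.

\section{Modular Combining}\label{sec:mod}

We now prove case (iii) of Theorem~\ref{thm:main}. Let $M=M_1\times\dots\times M_m$ with $2\le|M_j|\le2^g$, so that $m\le s$. Let $\beta$ be the number of factors that are not tame. We do not assume that a grain fits in a link.

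\begin{theorem}\label{thm:mod-ub}
In a symmetric network, \CCW for $M$ can be solved in $O(Z\log^2n+\varphi Y(\beta)\log n)$ rounds, where the constant depends only on $g$.
\end{theorem}

The work lies in the tame factors. Let $H$ be a finite tame monoid. We consider words whose letters are elements of $H$, and write $[t]$ for the product of a word $t$. The first lemma says that order is irrelevant between two suitable idempotents.

\begin{lemma}\label{lem:rearr}
Let $z$ and $z'$ be words with the same set $\Sigma$ of letters, and suppose that $e=[z]$ and $f=[z']$ are idempotent. Then $e[\xi]f=e[\xi']f$ whenever $\xi\in\Sigma^*$ and $\xi'$ is a rearrangement of $\xi$.
\end{lemma}

\Proof
Suppose that $e[t_1xyt_2]e=e$ for words $t_1,t_2$ and letters $x,y$. Applying~\eqref{eq:tame} with $p=e[t_1]$ and $q=[t_2]e$ gives $e[t_1yxt_2]e=e$. By repeated swaps, $e[t]e=e$ for every rearrangement $t$ of a power of $z$.

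Since $z$ contains every letter of $\Sigma$, there is a word $\eta$ such that $\xi\eta$ is a rearrangement of a power of $z$. Then so are $\xi z\eta$ and $\eta z\xi'$. Thus $e[\xi]e[\eta]e=e$ and $e[\eta]e[\xi']e=e$, and therefore
\[
e[\xi]e=e[\xi]e[\eta]e[\xi']e=e[\xi']e .
\]
The same argument applies to $z'$ and $f$. In particular, $f[z\xi]f=f[z\xi']f$.

Finally, choose $\theta$ so that $\theta z'$ is a rearrangement of a power of $z$. Then $e=e[\theta]fe$, and so
\[
e[\xi]f=e[\theta]\,f[z\xi]f=e[\theta]\,f[z\xi']f=e[\xi']f .
\]
\QED

A \emph{query} to a word names an interval of positions and a letter. It returns the number of occurrences of that letter in the interval, and the positions of the first and last of them.

\begin{lemma}\label{lem:query}
The product of a word over $H$ can be found with a number of adaptive queries that is bounded in terms of $|H|$ alone.
\end{lemma}

\Proof
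Let $r=|H|$. We evaluate the word in any given interval, by induction on the number of distinct letters in it. The empty word has product $1$. Otherwise, $r$ queries reveal its set $\Sigma$ of letters.

Cut off the shortest prefix that contains all of $\Sigma$. This piece is located by $r$ queries. It consists of a word with fewer distinct letters followed by one known letter, so it can be evaluated by induction. Cut off $r$ pieces in this way, and then, symmetrically, $r$ pieces from the right end. If at some point the remaining word misses a letter of $\Sigma$, evaluate it by induction and finish.

Otherwise the word is $t_1\cdots t_r\,\xi\,t'_r\cdots t'_1$, where each piece has letter set $\Sigma$ and a known product. We claim that rearranging $\xi$ does not change the product of the whole word. Among the $r+1$ values $[t_1\cdots t_i]$, $0\le i\le r$, two are equal, say for $i<j$. Let $z$ be a power of $t_{i+1}\cdots t_j$ whose product $e$ is idempotent; it exists because $H$ is finite. Then $[t_1\cdots t_i]\,e=[t_1\cdots t_i]$. Likewise, there are an index $i'$ and a word $z'$ with letter set $\Sigma$ and idempotent product $f$, such that $f\,[t'_{i'}\cdots t'_1]=[t'_{i'}\cdots t'_1]$. So $e$ can be inserted to the left of $\xi$, and $f$ to its right, without changing the product. The claim follows from Lemma~\ref{lem:rearr}, applied to the word between them.

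Hence it suffices to know the letter counts of $\xi$, which take $r$ more queries. Each call makes $O(r^2)$ queries and at most $2r+1$ recursive calls, and the recursion has depth at most $r$.
\QED

\ProofOf{Theorem~\ref{thm:mod-ub}}
If $\beta>0$, the factors that are not tame form a monoid of operand size at most $g\beta$. By Theorem~\ref{thm:gen}, node $n$ learns their products in $O(g\,\varphi Y(\beta)\log n)$ rounds.

In all tame coordinates, run the procedure of Lemma~\ref{lem:query} in parallel. Inductively all nodes know all earlier answers, so they agree on the next query in each coordinate. Node $i$ contributes the triple $(1,i,i)$ if it lies in the interval and holds the letter, and $(0,n+1,0)$ otherwise. The answer is obtained by combining these triples by sum, minimum and maximum. Corollary~\ref{cor:comm}(b) delivers one answer for every coordinate to all nodes in $O(Z\log^2n)$ rounds. The number of repetitions depends only on $g$. Finally, node $n$ writes the result.
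\QED

We close the section with the matching lower bound.

\begin{theorem}\label{thm:mod-lb}
In a symmetric network, \CCW for $M$ requires $\Omega(Z+Y(\beta))$ rounds.
\end{theorem}

\Proof
By Theorem~\ref{thm:lb} it suffices to show that $C_k(M)=\Omega(k\beta)$. For $k=1$ this follows from~\eqref{eq:count}, as $\beta\le s$. For $k\ge2$ we reduce from unique disjointness: deciding with error $1/3$ whether two $R$-bit vectors have no common $1$ or exactly one takes $\Omega(R)$ bits~\cite{KS,Razborov}.

A factor that is not tame has elements $p,x,y,q$ such that $e=pxyq$ is idempotent and $e'=e\,pyxq\,e\ne e$. Encode a bit $a$ of Alice and a bit $c$ of Bob by the four consecutive operands
\[
e\,p\,x^{1-a},\qquad y^{c},\qquad x^{a},\qquad y^{1-c}\,q\,e .
\]
Alice knows the first and third, and Bob knows the second and fourth. Their product is $e'$ if $a=c=1$, and $e$ otherwise.

Put $\lfloor k/2\rfloor$ such blocks in each of the $\beta$ coordinates that are not tame, and put units everywhere else. This encodes $R=\beta\lfloor k/2\rfloor\ge k\beta/3$ pairs of bits. Since $ee'=e'e=e'$, the product in a coordinate is $e$ if it contains no common $1$, and $e'$ if it contains exactly one. So the player who learns the product can announce the answer with one more bit. Hence $2C_k(M)\ge C_k(M)+1=\Omega(k\beta)$.
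\QED

\section{Applications}\label{sec:app}

\subsection{Matrix Multiplication and Function Composition}

These are the two non-commutative operators named in~\cite{AGP}. Neither defines a group, but both contain a group with a very large representation.

\begin{theorem}\label{thm:matrix}
Let $M$ consist of the $d\times d$ matrices over $\mathbb F_q$, $d\ge2$, or of the maps from an $m$-element set to itself, $m\ge3$. In a symmetric network, \CCW requires $\Omega(Z+Y(s))$ rounds and can be solved in $O(Z+\varphi Y(s)\log n)$ rounds.
\end{theorem}

\Proof
The upper bound is Theorem~\ref{thm:gen}. Let $\Gamma$ be the group of invertible elements of $M$, so that $C_k(M)\ge C_k(\Gamma)$. By Lemma~\ref{lem:rep} and Theorem~\ref{thm:lb}, it suffices to show that $\log b(\Gamma)=\Omega(s)$.

For matrices, $s=\lceil d^2\log q\rceil$, and the Steinberg representation of $\mathrm{GL}_d(q)$ is irreducible of dimension $q^{d(d-1)/2}\ge q^{d^2/4}$. For maps, $s=\lceil m\log m\rceil$. The symmetric group has at most $2^{m-1}$ irreducible representations, and the squares of their dimensions sum to $m!$. So $b(\Gamma)^2\ge m!/2^{m-1}$.
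\QED

This completes the proof of Theorem~\ref{thm:main}. Its cases are Theorems~\ref{thm:group-ub} and~\ref{thm:group-lb}, Theorem~\ref{thm:matrix}, and Theorems~\ref{thm:mod-ub} and~\ref{thm:mod-lb}, with the values of $\varphi$ from Theorem~\ref{thm:pad}.

\subsection{The Wheel With Operands Out of Order}

Return to the wheel of the introduction, with $n$ an even square and $s=\Theta(n)$. Here $Z=\Theta(n^{1/4})$ by~\cite{AGP}. For every placement of the operands, $Y(\beta)\le\lceil\beta/\sqrt n\rceil+1$, since each $u_j$ can send to $v_j$ through the cloud.

Suppose that the odd nodes occupy one half of the ring. The links leaving that half have total bandwidth $2n+n^{3/2}/2$. The alternating sequence $1<2<\dots<n$ requires $n\beta/2$ bits to cross them, so $Y(\beta)\ge\beta/(4+\sqrt n)$. The wheel is planar. Hence, in cases (i) and (ii) of Theorem~\ref{thm:main}, the time of \CCW for this placement is
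\[
n^{1/4}+\beta/\sqrt n
\]
up to a factor of $O(\log n)$. This gives $n^{1/2}$ for matrices and $n^{1/4}$ for dihedral groups. For $3/4\le\gamma\le1$, the direct product of $\mathbb Z_2^n$ with $\lceil n^\gamma\rceil$ copies of the symmetric group on three points has $\beta=\lceil n^\gamma\rceil$, and gives $n^{\gamma-1/2}$.

\subsection{Prefix Products}

When every prefix is required, the structure of the group no longer helps.

\begin{theorem}
In a symmetric network, for any non-trivial finite group $\Gamma$, letting every node $i$ learn $S_1\cdots S_i$ takes $O(\varphi Y(s)\log n)$ rounds. Any algorithm whose outputs are all correct with probability $2/3$ needs $\Omega(Y(s))$ rounds.
\end{theorem}

\Proof
The upper bound is Theorem~\ref{thm:gen}. For the lower bound, take an alternating sequence, give $x_j$ to $u_j$, and give the unit to all other nodes. Apply Lemma~\ref{lem:sim} to a $T$-round algorithm, with $A=\{u_j\}$ and $B=\{v_j\}$. Bob learns $x_1\cdots x_j$ for all $j$, and hence all of $x_1,\dots,x_k$. By the counting fact, $2\kappa F_{2T}(A,B)\ge ks/5$. Thus $Y(s)\le20\kappa T$.
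\QED

\section{Conclusion and Open Problems}\label{sec:conc}

For groups, matrices, functions and modular operators of constant grain size, we have shown that the time of combining in a symmetric network is $Z+Y(\beta)$ up to a factor of $O(\log^2n)$, where $\beta$ depends only on the operator. Three questions seem the most natural next steps.

The first concerns \emph{asymmetric links}. Symmetry is used in both primitives and in the lower bound, and we do not settle the directed part of the question of~\cite{AGP}. Symmetric local links with one cloud whose downlinks are wider than its uplinks would be a useful first case.

The second concerns \emph{arbitrary monoids}. Theorems~\ref{thm:gen} and~\ref{thm:lb} apply to them, but the bounds need not meet. For which other families does the sequence $C_k(M)$ determine the time of combining in every symmetric network?

The third is the \emph{ratio}. In cases (i) and (ii), one logarithm comes from the depth of the computation tree and one from Theorem~\ref{thm:pad}. Can the two be made additive, so that the ratio is $O(\log n)$ in all symmetric networks?

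\end{document}
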